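\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Iout}{\mathcal{I}^{out}}

\title{A Short Proof for Constrained Stochastic Submodular Maximization with State-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Tang's approximation theorem for stochastic submodular maximization under a budget on the realized costs and a downward-closed constraint on the selected set. The budget gives every item a deadline, and this collapses the time-indexed relaxation of earlier work to one variable and one budget inequality per item. We then analyze the rounding in a single step, without contention resolution schemes on lattices. The proof covers Tang's policy. It also covers a simpler earliest-deadline-first policy, which attains the same ratio in polynomial rather than pseudo-polynomial time.
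\end{abstract}

\section{Introduction}
In this paper, we revisit a problem of \citet{tang2021}. A policy picks items one at a time. Picking an item reveals its random state, which determines both its cost and its contribution to a submodular utility. The realized costs must fit within a budget (the \emph{inner} constraint), and the picked items must form a member of a downward-closed family (the \emph{outer} constraint). For example, an employer may hire at most $k$ workers and pay each of them, from a fixed fund, according to the quality of the work.

Tang's main theorem says that if the outer constraint has a monotone $(\beta,\gamma)$-balanced contention resolution scheme (CRS), then a certain policy $\pi^{io}$ has approximation ratio
\[
(1-\min\{2\beta,1/2\})\,\gamma\,\bigl(1-e^{-\min\{\beta,1/4\}}-o(1)\bigr).
\]
The original proof takes seven lemmas. It also imports a guarantee for the continuous phase from \citet{asadpour2016} and two results about CRSs on lattices from \citet{fukunaga2019}. Our proof imports nothing, and it is simpler in two ways.

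\textbf{Deadlines replace the time index.} An item may be picked only while the remaining budget covers its worst-case cost. This sets a deadline for the item, and the relaxation gains nothing by scheduling it earlier. So one can drop the time-indexed variables and the random starting times, and scan the items by deadline.

\textbf{One inequality replaces the lattice schemes.} The original proof builds three auxiliary schemes on the lattice of states. It shows that they are balanced and monotone, proves a composition lemma, invokes a rounding theorem, and finally couples the third scheme with the policy. We instead bound each item's contribution to the policy itself by a product of three nonincreasing functions, and apply Harris's inequality once.

\emph{Related works.} The closest works are \citet{tang2021} and its predecessor \citet{fukunaga2019}, which has no outer constraint. \citet{yang2022} improve the ratio of the latter and allow a partition matroid. Their analysis also uses a time-indexed program and lattice CRSs, and it does not treat general outer constraints. We know of no other proof of Tang's theorem.

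Our tools are not new. Bounding truncated expected costs is due to \citet{dean2008}, and doing so at every scale is due to \citet{gupta2011}. Stochastic scheduling with deadlines was studied by \citet{dean2005}, and \citet{gupta2013} relax deadlines to nested constraints in stochastic probing. Lemmas~\ref{lem:relax}(b) and~\ref{lem:greedy} are the argument of \citet{asadpour2016}, which builds on \citet{calinescu2011}. Combining a telescoping sum with a correlation inequality comes from \citet{bansal2012} and \citet{chekuri2014}, and Lemma~\ref{lem:harris} is the inequality of \citet{harris1960} with its textbook proof. Our contribution is the two simplifications above.

\section{Preliminaries and Problem Formulation}

\paragraph{Lattice-submodular functions}
The items are $I=\{1,\dots,n\}$ and the states are $[B]=\{1,\dots,B\}$. Put $[0;B]=[B]\cup\{0\}$, where $0$ marks an unselected item. Vectors are ordered coordinatewise, $\vee$ is the coordinatewise maximum, and $\mathbf 1_i$ is the $i$-th unit vector. The utility $f:[0;B]^I\to\mathbb R_+$ is \emph{monotone} and \emph{lattice-submodular}. That is, every marginal gain
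\[
\Delta_i(s\mid u)=f(u\vee s\mathbf 1_i)-f(u)
\]
is nonnegative and is nonincreasing in $u$.

\paragraph{Items and States}
The states form a random vector $\Phi\in[B]^I$ with independent coordinates and known distribution. For $S\subseteq I$, the vector $\Phi_S$ agrees with $\Phi$ on $S$ and is $0$ elsewhere. Item $i$ costs $c_i(s)\ge0$ in state $s$, and we put $c_i(0)=0$. We keep Tang's assumption on the costs.

\begin{assumption}\label{as:cost}
Each $c_i$ is nondecreasing.
\end{assumption}

\paragraph{Adaptive Policy and Problem Formulation}
A policy $\pi$ selects items in sequence, and each choice may depend on the states of the items already selected. If $A$ is the set it selects, its value is $f_{avg}(\pi)=\E f(\Phi_A)$. We are given a budget $C>0$ and a nonempty downward-closed family $\Iout\subseteq2^I$.

\begin{definition}
A policy is \emph{feasible} if, under every realization $\phi\in[B]^I$, its selected set $A$ satisfies $\sum_{i\in A}c_i(\phi(i))\le C$ and $A\in\Iout$.
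\end{definition}

Let $\pi^{opt}$ be a best feasible policy and let $\OPT=f_{avg}(\pi^{opt})$. The \emph{deadline} of item $i$ is
\[
d_i=C-c_i(B).
\]
A feasible policy selects $i$ only when it has spent at most $d_i$, because the unseen state of $i$ may be $B$. We discard the items with $d_i<0$ or $\{i\}\notin\Iout$, which can never be selected. Selecting any single item is then feasible.

\section{Continuous Optimization Phase}
For $y\in[0,1]^I$, let $R$ contain each item $i$ with probability $y_i$, independently of the other items and of $\Phi$. Write $h_y$ for the distribution of $\Phi_R$, which is a product distribution on $[0;B]^I$. The function $F(y)=\E_{v\sim h_y}f(v)$ is multilinear. Let $P_{\Iout}$ be the convex hull of the indicator vectors of the sets in $\Iout$.

We measure a cost $a\ge0$ against a threshold $t>0$ by $\rho(a,t)=\min\{1,a/t\}$, and we put $\rho(a,0)=\mathbf 1[a>0]$. For any finite list of costs $a_k$ and any $t\ge0$,
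\begin{equation}\label{eq:rho}
\sum_k a_k\le t\ \Longrightarrow\ \sum_k\rho(a_k,t)\le1,
\qquad\quad
\sum_k a_k>t\ \Longrightarrow\ \sum_k\rho(a_k,t)\ge1.
\end{equation}
This is immediate if $t=0$ or if some $a_k$ exceeds $t$. Otherwise $\sum_k\rho(a_k,t)=\sum_k a_k/t$.

Let $\mu_j(t)=\E\,\rho(c_j(\Phi(j)),t)$. Our relaxation is to maximize $F$ over
\[
\boxed{\;Q=\Bigl\{x\in P_{\Iout}\ :\ \sum_{j:\,d_j\le t}\mu_j(t)\,x_j\le2\ \text{ for all }t\ge0\Bigr\}.\;}
\]
Each $\mu_j$ is nonincreasing, so it suffices to impose the inequalities for $t\in\{d_1,\dots,d_n\}$.

Define the weights $w_i(y)=\E\,\Delta_i(\Phi(i)\mid v)$, where $v\sim h_y$ is independent of $\Phi$. The \emph{stochastic continuous greedy algorithm} takes a stopping time $l\in(0,1]$ and a step size $\delta\le n^{-2}$ with $l/\delta$ an integer. Starting from $y=0$, it repeats the following step $l/\delta$ times: choose $x\in Q$ maximizing $w(y)\cdot x$, and add $\delta x$ to $y$.

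\begin{lemma}\label{lem:relax}
Let $x^*_i$ be the probability that $\pi^{opt}$ selects $i$. Then
\textup{(a)} $x^*\in Q$, and
\textup{(b)} $\OPT\le F(y)+w(y)\cdot x^*$ for all $y\in[0,1]^I$.
\end{lemma}

\begin{proof}
Let $O$ be the set selected by $\pi^{opt}$. The decision to select $i$ is made without seeing $\Phi(i)$, so the event $i\in O$ is independent of $\Phi(i)$. Hence, for any functions $\xi_i$,
\begin{equation}\label{eq:indep}
\E\sum_{i\in O}\xi_i(\Phi(i))=\sum_{i\in I}x_i^*\,\E\,\xi_i(\Phi(i)).
\end{equation}

(a) Since $O\in\Iout$, we have $x^*\in P_{\Iout}$. Fix $t$ and consider the items $j\in O$ with $d_j\le t$. When the last of them is selected, at most $t$ has been spent, so the others cost at most $t$ in total. By \eqref{eq:rho} and $\rho\le 1$, we get $\sum_{j\in O:\,d_j\le t}\rho(c_j(\Phi(j)),t)\le 1+1$. Now apply \eqref{eq:indep}.

(b) For any fixed $v$, monotonicity and lattice-submodularity give
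\[
f(\Phi_O)\le f(v\vee\Phi_O)\le f(v)+\sum_{i\in O}\Delta_i(\Phi(i)\mid v).
\]
Apply \eqref{eq:indep} and average over $v\sim h_y$.
\end{proof}

\begin{lemma}\label{lem:greedy}
The output $y$ lies in $l\cdot Q$ and satisfies $F(y)\ge(1-e^{-l})(1-n^2\delta)\,\OPT$.
\end{lemma}

\begin{proof}
The output is $l$ times an average of points of $Q$, so it lies in $l\cdot Q$.

At any $y\in[0,1]^I$ we have $\partial_iF(y)=\E\,\Delta_i(\Phi(i)\mid v')$, where $v\sim h_y$ is independent of $\Phi$ and $v'$ is $v$ with coordinate $i$ reset to $0$. Since $0\le v'\le v$ and selecting $i$ alone is feasible,
\[
0\le w_i(y)\le\partial_iF(y)\le\E\,\Delta_i(\Phi(i)\mid0)\le\OPT.
\]
By multilinearity, $\partial_j\partial_iF$ is a difference of two values of $\partial_iF$, so it is at least $-\OPT$. Put $M=(1-n^2\delta)\OPT$. Taylor's formula, the choice of $x$ and Lemma~\ref{lem:relax} show that in every step
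\begin{equation}\label{eq:step}
F(y+\delta x)-F(y)\ \ge\ \delta\,w(y)\cdot x-n^2\delta^2\,\OPT\ \ge\ \delta\,(M-F(y)).
\end{equation}
At the end, therefore, $M-F(y)\le(1-\delta)^{l/\delta}(M-F(0))\le e^{-l}M$.
\end{proof}

\section{Rounding Phase}
We now turn $y$ into a feasible policy. The only CRS involved is the one that the theorem assumes.

\subsection{Contention Resolution Scheme}
\begin{definition}[\citealp{chekuri2014}]
Let $\beta,\gamma\in(0,1]$. A \emph{monotone $(\beta,\gamma)$-balanced CRS} for $\Iout$ provides, for each $y\in\beta\cdot P_{\Iout}$, a randomized map $\chi:2^I\to\Iout$ with $\chi(S)\subseteq S$ and the following properties.
\begin{itemize}
\item \emph{Balance:} if $R$ is sampled from $y$ as above and $y_i>0$, then $\Pr[i\in\chi(R)\mid i\in R]\ge\gamma$.
\item \emph{Monotonicity:} if $i\in S\subseteq S'$, then $\Pr[i\in\chi(S)]\ge\Pr[i\in\chi(S')]$.
\end{itemize}
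\end{definition}

Monotonicity enters through the following inequality.

\begin{lemma}[Harris]\label{lem:harris}
Let $X\in[0;B]^m$ have independent coordinates. If $a_1,\dots,a_k$ are nonnegative nonincreasing functions, then $\E\prod_ra_r(X)\ge\prod_r\E\,a_r(X)$.
\end{lemma}

\begin{proof}
Such functions are closed under products, so it suffices to treat two of them, $a$ and $b$. For $m=1$, let $X'$ be an independent copy of $X$ and take expectations in $(a(X)-a(X'))(b(X)-b(X'))\ge0$. For $m>1$, apply this case to the last coordinate with the others fixed. The two conditional means are nonincreasing in the other coordinates, and induction finishes the proof.
\end{proof}

\subsection{Algorithm Design}
Let $l=\min\{\beta,1/4\}$ and $\delta=o(n^{-3})$. Since $P_{\Iout}$ is convex and contains $0$, we have $l\cdot Q\subseteq\beta\cdot P_{\Iout}$. So the CRS is available at every $y\in l\cdot Q$.

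\begin{algorithm}[ht]
\caption{Rounding $y\in l\cdot Q$ with thresholds $t_i\in[0,d_i]$}\label{alg:round}
\begin{algorithmic}[1]
\STATE put each item $i$ into $R$ independently with probability $y_i$
\FOR{$i\in\chi(R)$ in nondecreasing order of $t_i$, with ties broken by index}
\STATE select $i$ if the amount spent so far is at most $t_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:round} is feasible. It selects a subset of $\chi(R)\in\Iout$, and after selecting $i$ it has spent at most $t_i+c_i(B)\le C$. We consider two ways to supply its input.

\paragraph{The deadline policy $\pi^{d}$}
Take $y$ from Lemma~\ref{lem:greedy} and set $t_i=d_i$.

\paragraph{Tang's policy $\pi^{io}$}
Here the costs and $C$ are integers. There is a variable $z(i,t)\ge0$ for each item $i$ and each slot $t\in\{1,\dots,d_i\}$, and an item with $d_i=0$ has the single slot $0$.\footnote{In \citet{tang2021} an item with $d_i=0$ has no slot. It needs one for the theorem to hold: otherwise, if every item always costs $C$, the policy selects nothing. When all $d_i\ge1$, our description is the original one. The proof is also unchanged if every item is given slot $0$.} With $\bar z_i=\sum_tz(i,t)$, Tang's program \textbf{P1} has the constraints $\bar z\in P_{\Iout}$ and
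\begin{equation}\label{eq:C1}
\sum_{j\in I}\mu_j(t)\sum_{t'\le t}z(j,t')\le2\qquad(t=1,\dots,C).
\end{equation}
This is Tang's constraint (C1) divided by $t$. It extends to $t=0$, because $\mu_j(0)=\mu_j(1)$ for integer costs. The policy runs the greedy algorithm on \textbf{P1}, giving all slots of item $i$ the weight $w_i(\bar z)$. From the output $z$ it sets $y=\bar z$ and draws independent thresholds with $\Pr[t_i=t]=z(i,t)/y_i$. Drawing them for all items before $R$ is sampled, with $t_i=d_i$ when $y_i=0$, does not change the policy.

The map $z\mapsto\bar z$ sends the feasible region of \textbf{P1} exactly onto $Q$. In one direction, the inner sum in \eqref{eq:C1} equals $\bar z_j$ whenever $d_j\le t$. In the other, given $x\in Q$, put all of $x_i$ in slot $d_i$. A greedy run on \textbf{P1} therefore projects to a greedy run on $Q$, and Lemma~\ref{lem:greedy} holds for the vector $y$ of either policy.

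\subsection{Performance Analysis}
Let $v=\Phi_R$, and let $v_{<i}$ be $v$ with coordinates $i,\dots,n$ reset to $0$. The gains $G_i=\Delta_i(v(i)\mid v_{<i})$ are nonnegative and sum to $f(v)-f(0)$. Hence
\begin{equation}\label{eq:tele}
F(y)=f(0)+\sum_{i\in I}\E\,G_i.
\end{equation}
The next lemma says how much of each term survives the rounding.

\begin{lemma}\label{lem:round}
Fix $y$ and the thresholds, and put $\lambda_i=\sum_{j\ne i:\,t_j\le t_i}\mu_j(t_i)\,y_j$. The set $A$ selected by Algorithm~\ref{alg:round} satisfies
\[
\E f(\Phi_A)\ \ge\ f(0)+\gamma\sum_{i\in I}(1-\lambda_i)\,\E\,G_i.
\]
\end{lemma}

\begin{proof}
Let $L_i=\sum_{j\ne i:\,t_j\le t_i}\rho(c_j(v(j)),t_i)$. It has mean $\lambda_i$ and does not involve $v(i)$. If an item $i\in\chi(R)$ is not selected, then the items selected before its turn cost more than $t_i$. All of them appear in the sum $L_i$, so $L_i\ge1$ by \eqref{eq:rho}. Writing $r^+=\max\{r,0\}$, we obtain
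\[
\mathbf 1[i\in A]\ \ge\ \mathbf 1[i\in\chi(R)]\,(1-L_i)^+.
\]
Build $\Phi_A$ by adding the items of $A$ in index order. Since $A\subseteq R$, item $i$ gains at least $G_i$. Let $a_i=\Pr[i\in\chi(R)\mid v]$, a probability over the coins of $\chi$ alone, as $R$ is the support of $v$. Then
\begin{equation}\label{eq:product}
\E f(\Phi_A)\ \ge\ f(0)+\E\sum_{i\in A}G_i\ \ge\ f(0)+\sum_{i\in I}\E\bigl[a_i\cdot(1-L_i)^+\cdot G_i\bigr].
\end{equation}

Condition on $v(i)=s$ for some $s\ne0$ of positive probability. The three factors are nonnegative, and each is nonincreasing in the other coordinates of $v$. This holds for $a_i$ by monotonicity of $\chi$, for $(1-L_i)^+$ by Assumption~\ref{as:cost}, and for $G_i$ by lattice-submodularity. The conditional mean of the first factor is $\Pr[i\in\chi(R)\mid i\in R]\ge\gamma$, and that of the second is at least $1-\lambda_i$. Lemma~\ref{lem:harris} gives
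\[
\E\bigl[a_i\,(1-L_i)^+\,G_i\bigm|v(i)=s\bigr]\ \ge\ \gamma\,(1-\lambda_i)\,\E[G_i\mid v(i)=s].
\]
For $s=0$ both sides vanish, because $G_i=0$. Average over $s$ and substitute into \eqref{eq:product}.
\end{proof}

The main theorem now follows from Lemmas~\ref{lem:greedy} and~\ref{lem:round}.

\begin{theorem}\label{thm:main}
Suppose that $\Iout$ has a monotone $(\beta,\gamma)$-balanced CRS. Then both $\pi=\pi^{d}$ and $\pi=\pi^{io}$ are feasible and satisfy
\[
f_{avg}(\pi)\ \ge\ (1-\min\{2\beta,1/2\})\,\gamma\,\bigl(1-e^{-\min\{\beta,1/4\}}-o(1)\bigr)\,f_{avg}(\pi^{opt}).
\]
\end{theorem}

\begin{proof}
For $\pi^d$, the fact that $y\in l\cdot Q$ gives $\lambda_i\le2l$. For $\pi^{io}$, the point $z/l$ is an average of feasible points of \textbf{P1}, so \eqref{eq:C1} gives
\[
\E[\lambda_i\mid t_i=t]=\sum_{j\ne i}\mu_j(t)\sum_{t'\le t}z(j,t')\le2l.
\]
In both cases $\E\lambda_i\le2l$. The numbers $\E\,G_i\ge0$ do not depend on the thresholds. Averaging Lemma~\ref{lem:round} over the thresholds, and using \eqref{eq:tele}, $f(0)\ge0$ and Lemma~\ref{lem:greedy}, we get
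\[
f_{avg}(\pi)\ \ge\ (1-2l)\,\gamma\,F(y)\ \ge\ (1-2l)\,\gamma\,(1-e^{-l}-n^2\delta)\,\OPT.
\]
Finally, $2l=\min\{2\beta,1/2\}$ and $n^2\delta=o(1)$.
\end{proof}

\subsection{Discussion on the Running Time}
The weights may be estimated by sampling. Each $w_i(y)$ is the mean, over $v\sim h_y$, of the quantity $\sum_s\Pr[\Phi(i)=s]\,\Delta_i(s\mid v)\in[0,\OPT]$. With $n^4$ fresh samples per step, each estimate $\hat w_i$ has standard deviation at most $\OPT/n^2$, so $\E\|\hat w-w\|_1\le\OPT/n$. A maximizer $x\in Q$ of $\hat w\cdot x$ satisfies $w\cdot x\ge w\cdot x^*-\|\hat w-w\|_1$. Thus \eqref{eq:step} holds in expectation with $M=(1-n^2\delta-1/n)\OPT$. The rounding analysis applies to every outcome of the greedy algorithm, so Theorem~\ref{thm:main} is unaffected.

The program \textbf{P1} has pseudo-polynomial size, and \citet{tang2021} notes that polynomial time can be reached by giving up a constant factor. No such loss is needed, since $Q$ is $P_{\Iout}$ cut by at most $n$ inequalities. Suppose that $f$ can be evaluated, $P_{\Iout}$ separated and $\chi$ executed in polynomial time. Then $\pi^d$, with $\delta=l/n^4$, runs in polynomial time even when the costs and the budget are written in binary.

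\end{document}
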